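\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\ua}{\uparrow}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}

\begin{document}

\title{Exact almost sure rates in the Gladyshev theorem\\ for trifractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the almost sure size of the $p$-th power variation, $1\le p<\infty$, of trifractional Brownian motion with parameters $H,K\in(0,1)$, along uniform and along dyadic partitions. For $HK<1-1/p$, we find its exact upper and lower envelopes. The lower envelope is a quantile of the limit law, and we evaluate it up to a bounded factor by means of a two-term small ball estimate. For $HK=1-1/p$, the variation obeys a strong law with a logarithmic normalization, a central limit theorem and a law of the iterated logarithm. These results sharpen a theorem of Han, which gives the critical exponent for $p=2$ and dyadic partitions.
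\end{abstract}

\section{Introduction}

The theorems of Baxter \cite{Baxter} and Gladyshev \cite{Gladyshev} say that, for many Gaussian processes, a suitably weighted sum of squared increments converges almost surely to a positive constant. The weight is a power of the mesh, and its exponent can be read off a single trajectory. Norvai\v{s}a \cite{Norvaisa} relaxed the hypotheses so as to cover bifractional Brownian motion, and Viitasaari \cite{Viitasaari} gave general criteria for the convergence of such sums.

The \emph{trifractional Brownian motion} with parameters $H,K\in(0,1)$ falls outside the Baxter--Gladyshev pattern. It is the continuous centered Gaussian process $Z=Z_{H,K}$ with covariance
\[
C_{H,K}(s,t)=s^{2HK}+t^{2HK}-(s^{2H}+t^{2H})^K,\qquad s,t\ge0.
\]
It arose in the decomposition of bifractional Brownian motion by Lei and Nualart \cite{LN} and was named by Ma \cite{Ma}. The process is $HK$-self-similar, and its trajectories are smooth away from the origin. Han \cite{Han} proved that its quadratic variation along the $n$-th dyadic partition is almost surely $2^{-n\min(2HK,1)+o(n)}$. To our knowledge, no finer almost sure estimate is available for $HK\le1/2$.

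For $p\in[1,\infty)$, we consider
\begin{equation}\label{eq_V}
V_N:=\sum_{k=1}^N\Big|Z\Big(\frac kN\Big)-Z\Big(\frac{k-1}N\Big)\Big|^p
\end{equation}
and determine the factor that the exponent leaves open. For example, if $p=2$ and $HK<1/2$, then almost surely
\begin{equation}\label{eq_chung}
0<\liminf_{N\ua\infty}\ \frac{N^{2HK}V_N}{(\log\log N)^{(2+2HK-K)/3}}\,
\exp\bigg\{\Big(\frac{6\pi^2(1-2HK)}{H}\log\log N\Big)^{1/3}\bigg\}<\infty .
\end{equation}
If $p=2$ and $HK=1/2$, then $NV_N/\log N\to2^{K-2}(1-K)/K$ almost surely. For $HK<1-1/p$, our results also give the exact almost sure error rates of the associated estimator of the self-similarity index.

\section{Statement of main results}\label{Section_Main}

We first recall what is known. For $p=2$ and $N=2^n$, it is shown in \cite[Theorem 2.1]{Han} that almost surely
\begin{equation}\label{eq_Han}
\lim_{N\ua\infty}N^\alpha V_N=\begin{cases}0&\text{for }\alpha<\gamma,\\ \infty&\text{for }\alpha>\gamma,\end{cases}
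\end{equation}
with the \emph{critical exponent} $\gamma=\min(2HK,1)$. By \cite[Theorem 2.4]{Han}, the sequence $N^\gamma V_N$ has no limit in probability if $HK<1/2$, and it converges in $L^r$ for all $r<\infty$ if $HK>1/2$. Its behavior for $HK=1/2$ is not treated there.

Theorem \ref{Thm_main} below describes $V_N$ in all three regimes and for every $p\ge1$. Its main ingredient is the small ball estimate in Proposition \ref{Prop_small}. Corollary \ref{Cor_est} is the statistical application. The theorem and the proposition are proved in Section \ref{Section_Proofs}.

We need some notation. Put
\[
\delta:=1-HK-\frac1p,\qquad \theta:=\frac2p+HK-\frac K2,\qquad\text{and, if $\delta>0$,}\qquad \kappa:=\Big(\frac{3\pi^2\delta}{2H}\Big)^{1/3}.
\]
For $\delta>0$, the increments $Y_k:=Z(k)-Z(k-1)$, $k\ge1$, form a Gaussian vector in $\ell^p$. With $1/p+1/p'=1$, we then set
\[
Q:=\sum_{k=1}^\infty|Y_k|^p,\qquad \sigma^2:=\sup_{\|b\|_{\ell^{p'}}\le1}\Var\Big(\sum_{k=1}^\infty b_kY_k\Big)\in(0,\infty).
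\]
We shall see that the distribution function of $Q$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,1)$. We write $q$ for its inverse.

Differentiating $C_{H,K}$ in both arguments shows that $W(x):=e^{(1-HK)x}Z'(e^x)$ is stationary, with
\begin{equation}\label{eq_covW}
\bE[W(0)W(x)]=v\cosh(Hx)^{K-2},\qquad v:=2^KK(1-K)H^2.
\end{equation}
Let
\[
\mu:=\bE|W(0)|^p=\frac{(2v)^{p/2}}{\sqrt\pi}\,\Gamma\Big(\frac{p+1}2\Big),\qquad
\tau^2:=\int_\bR\Cov\big(|W(0)|^p,|W(x)|^p\big)\,dx .
\]
Finally, $f\asymp g$ means that $f/g$ stays between two positive constants depending only on $H,K,p$.

\begin{theorem}\label{Thm_main}
Let $H,K\in(0,1)$ and $p\in[1,\infty)$. The following statements hold when $N\ua\infty$ through all integers, and also when $N\ua\infty$ through the powers of two.
\begin{enumerate}
\item If $HK<1-1/p$, then $N^{pHK}V_N\to Q$ in law, and almost surely
\begin{equation}\label{eq_env}
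\limsup_{N\ua\infty}\frac{N^{pHK}V_N}{(2\log\log N)^{p/2}}=\sigma^p,\qquad
\liminf_{N\ua\infty}\frac{N^{pHK}V_N}{q(1/\log N)}=1.
\end{equation}
Moreover, for large $N$,
\begin{equation}\label{eq_quantile}
q(1/\log N)\asymp(\log\log N)^{p\theta/3}\exp\big\{-p\kappa(\log\log N)^{1/3}\big\}.
\end{equation}
\item If $HK=1-1/p$, then $0<\tau<\infty$ and, for either sign, almost surely
\[
\lim_{N\ua\infty}\frac{N^{p-1}V_N}{\log N}=\mu,\qquad
\limsup_{N\ua\infty}\ \pm\frac{N^{p-1}V_N-\mu\log N}{\sqrt{2\log N\,\log\log\log N}}=\tau.
\]
Furthermore, $(N^{p-1}V_N-\mu\log N)/\sqrt{\log N}$ converges in law to $\mathcal N(0,\tau^2)$.
\item If $HK>1-1/p$, then $N^{p-1}V_N\to\int_0^1|Z'(t)|^p\,dt\in(0,\infty)$ almost surely.
\end{enumerate}
In particular, \eqref{eq_Han} holds with $\gamma=\min(pHK,p-1)$.
\end{theorem}

For $p=2$, part (a) gives \eqref{eq_chung}, the constant $\sigma^2$ is the largest eigenvalue of the matrix $(\bE[Y_jY_k])_{j,k\ge1}$, and
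\[
\mu=v,\qquad \tau^2=\frac{2\sqrt\pi\,v^2\,\Gamma(2-K)}{H\,\Gamma(5/2-K)}.
\]
We do not identify the bounded factor in \eqref{eq_quantile}, nor, therefore, the value of the limit inferior in \eqref{eq_chung}. By self-similarity, the theorem carries over to $[0,T]$, where the sequence of variations has the law of $(T^{pHK}V_N)_{N\ge1}$.

Part (c) is elementary. Its proof also applies to the $m$-th order fractional Brownian motion of \cite{Perrin} with $m\ge2$, whose trajectories are continuously differentiable. For $p=2$ it gives the critical exponent $1$ also when $m=2$, a case that \cite[Theorem 2.2]{Han} covers only in one direction.

Most of the work goes into the lower envelope in part (a), which rests on the following estimate.

\begin{proposition}\label{Prop_small}
Let $H,K\in(0,1)$ and $p\in(1,\infty)$ satisfy $HK<1-1/p$. Then, as $L\ua\infty$,
\[
\Phi(L):=-\log\bP\big(Q^{1/p}\le e^{-L}\big)=\kappa^{-3}\big(L^3+3\theta L^2\log L\big)+\mathcal O(L^2).
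\]
\end{proposition}

Cubic small ball rates are known for related processes in continuous time. For exponentially weighted $L^2$-norms of stationary processes with covariance of the form \eqref{eq_covW}, the leading term was found by Karol' and Nazarov \cite{KN} and by Aurzada, Gao, K\"uhn, Li and Shao \cite{AGKLS}. For the supremum of $|\int_0^1e^{-st}dB_s|$, where $B$ is a Brownian motion, Gao, Li and Wellner \cite{GLW} found the order. Letwin and Sawhney \cite{LS} recently found the constant, with an error $\mathcal O(L^{5/2}\sqrt{\log L})$, and used it to obtain the lower envelope of the maximum of a random Littlewood polynomial. Our description of the envelope by a quantile, and the use of concavity in that step, follow the same scheme as \cite{LS}.

Estimates of that precision are not enough for \eqref{eq_quantile}, which needs the term $L^2\log L$ and an error $\mathcal O(L^2)$. This second term is also sensitive to the discreteness of the sum $Q$.

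The critical exponent depends on $H$ and $K$ only through their product. In part (a), the constant $\kappa$ determines $H$ once $HK$ is known, so the sequence $(V_N)$ determines both parameters. Another consequence concerns the estimator
\[
\ell_N:=-\frac{\log V_N}{p\log N},
\]
whose consistency for $p=2$, $N=2^n$ and $HK\le1/2$ is the content of \cite[Corollary 2.6]{Han}. Its largest positive and negative errors are of different orders.

\begin{corollary}\label{Cor_est}
Suppose that $HK<1-1/p$. Then almost surely, along all integers and along the powers of two,
\[
\limsup_{N\ua\infty}\frac{(\ell_N-HK)\log N}{(\log\log N)^{1/3}}=\kappa,\qquad
\liminf_{N\ua\infty}\frac{(\ell_N-HK)\log N}{\log\log\log N}=-\frac12 .
\]
\end{corollary}

\begin{proof}
We have $(\ell_N-HK)\log N=-p^{-1}\log(N^{pHK}V_N)$. Now apply \eqref{eq_env} and \eqref{eq_quantile}.
\end{proof}

\section{Proofs}\label{Section_Proofs}

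Write $\beta=HK$. The letters $c,C$ denote positive constants that depend only on $H,K,p$ and may change from line to line. Likewise, $\Xi$ denotes an almost surely finite random variable. We use four facts about a nonzero centered Gaussian vector $X$ in a separable Banach space.
\begin{itemize}
\item[(G1)] If $X'$ is an independent centered Gaussian vector, then $\bP(\|X+X'\|\le\varepsilon)\le\bP(\|X\|\le\varepsilon)$. This is Anderson's inequality; see \cite{Bogachev}.
\item[(G2)] For countably many closed, convex, symmetric sets $E_j$, we have $\bP(X\in\bigcap_jE_j)\ge\prod_j\bP(X\in E_j)$. This is Royen's correlation inequality \cite{Royen}.
\item[(G3)] The function $\varepsilon\mapsto\log\bP(\|X\|\le\varepsilon)$ is concave, since Gaussian measures are log-concave; see \cite{Bogachev}.
\item[(G4)] As $x\ua\infty$, we have $x^{-2}\log\bP(\|X\|>x)\to-1/(2\sigma_X^2)$, where $\sigma_X^2$ is the supremum of $\Var f(X)$ over linear functionals $f$ of norm one; see \cite[Section 3.1]{LT}.
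\end{itemize}

By \cite{LN}, the process $Z$ has the law of
\begin{equation}\label{eq_LN}
t\mapsto\sqrt{\frac K{\Gamma(1-K)}}\int_0^\infty\big(1-e^{-rt^{2H}}\big)r^{-(1+K)/2}\,dB_r .
\end{equation}
We also use the logarithmic form of this representation. Let $g(x)$ be the positive multiple of $\exp\{(2H-\beta)x-e^{2Hx}\}$ with $\int g^2=v$. Then $g(x)\le Ce^{-H|x|}$, and the substitution $r=e^{2Hy}$ gives $\int g(x+y)g(y)\,dy=v\cosh(Hx)^{K-2}$. Our statements concern only the law of $Z$, so we may assume that
\begin{equation}\label{eq_MA}
W(x)=\int_\bR g(x-y)\,dB_y,\qquad Z(t)=\int_0^ts^{\beta-1}W(\log s)\,ds,
\end{equation}
for a two-sided Brownian motion $B$. The process $W$ is smooth. Stationarity, (G4) in $C^1[0,1]$ and the Borel--Cantelli lemma give
\begin{equation}\label{eq_growth}
|W(x)|+|W'(x)|\le\Xi\sqrt{\log(3+|x|)},\qquad x\in\bR.
\end{equation}
Define a linear map $S$ from functions to sequences by $(Sf)_k:=\int_{k-1}^kt^{\beta-1}f(\log t)\,dt$, $k\ge1$. By \eqref{eq_MA}, we have $Y_k=(SW)_k$ and
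\begin{equation}\label{eq_VS}
N^{p\beta}V_N=\sum_{k=1}^N\big|\big(SW(\cdot-\log N)\big)_k\big|^p .
\end{equation}

In Lemmas \ref{Lem_R}--\ref{Lem_io} we assume $\delta>0$. The first lemma replaces $V_N$ by a stationary process.

\begin{lemma}\label{Lem_R}
The process $R(u):=\|SW(\cdot-u)\|_{\ell^p}$ is finite and stationary, with $R(0)^p=Q$. Moreover,
\begin{align}
0\le R(\log N)-N^\beta V_N^{1/p}&\le\Xi N^{-\delta}&&\text{for }N\ge1,\label{eq_trunc}\\
|R(u)-R(u')|&\le\Xi\sqrt{\log n}\,|u-u'|&&\text{for }u,u'\in[n,n+1],\ n\ge2.\label{eq_lip}
\end{align}
\end{lemma}

\begin{proof}
Since $p(\beta-1)+1=-p\delta$, Jensen's inequality gives, for integers $M\ge1$,
\begin{equation}\label{eq_tail}
\sum_{k>M}|(Sf)_k|^p\le\int_{\log M}^\infty e^{-p\delta x}|f(x)|^p\,dx .
\end{equation}
It also gives $|(Sf)_1|^p\le\beta^{1-p}\int_{-\infty}^0e^{\beta x}|f(x)|^p\,dx$. Hence
\begin{equation}\label{eq_S}
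\|Sf\|_{\ell^p}^p\le C\int_\bR e^{-c|x|}|f(x)|^p\,dx .
\end{equation}
Thus $R$ is finite by \eqref{eq_growth}, and it is stationary because $W$ is. By \eqref{eq_VS} and \eqref{eq_tail}, the difference in \eqref{eq_trunc} lies between $0$ and $N^{-\delta}(\int_0^\infty e^{-p\delta x}|W(x)|^pdx)^{1/p}$. For \eqref{eq_lip}, apply \eqref{eq_S} to $W(\cdot-u)-W(\cdot-u')$ and use the bound on $W'$ in \eqref{eq_growth}.
\end{proof}

The next two lemmas bound $\Phi$ from below by means of a covariance determinant. Blaschke products, and nodes whose density decreases linearly on a logarithmic scale, are familiar from rational approximation; see \cite{TNW}. Put
\[
G(x):=-\log\tanh(Hx),\quad x>0,\qquad I:=\int_0^\infty G(x)\,dx=\frac{\pi^2}{8H}.
\]
The function $G$ is positive, decreasing and convex. It satisfies $G(x)\ge-\log(Hx)$ and $x|G'(x)|\le1$. Note that $\kappa^3=12I\delta$.

\begin{lemma}\label{Lem_cond}
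Let $x_1<\dots<x_j$, and suppose that every interval of length one contains at most $D$ of these points. Then
\[
\Var\big(Z(e^{x_j})\,\big|\,Z(e^{x_1}),\dots,Z(e^{x_{j-1}})\big)\ge cD^{-1-K}\exp\Big\{2\beta x_j-2\sum_{i<j}G(x_j-x_i)\Big\}.
\]
\end{lemma}

\begin{proof}
By self-similarity we may take $x_j=0$. We realize $Z$ by \eqref{eq_LN}. With $s_i=e^{2Hx_i}$, let
\[
\Pi(z):=\prod_{i<j}\frac{z-s_i}{z+s_i},\qquad f(z):=\frac{z\,\Pi(z)}{(1+z)^2}.
\]
The real rational function $f'$ vanishes at infinity and has its poles in $(-\infty,0)$. Hence $f'(z)=\int_0^\infty e^{-zr}\varphi(r)\,dr$ for $\re z\ge0$, with a real, bounded, exponentially decaying $\varphi$. Put $\xi:=\int_0^\infty\varphi(r)r^{(K-1)/2}dB_r$. Since $f(0)=0$,
\[
\bE[\xi Z(t)]=\sqrt{K/\Gamma(1-K)}\,f(t^{2H}).
\]
So $\xi$ is orthogonal to $Z(e^{x_i})$ for $i<j$. By the Cauchy--Schwarz inequality, the conditional variance is at least $cf(1)^2/\bE\xi^2$. As $4f(1)=\exp\{-\sum_{i<j}G(x_j-x_i)\}$, it remains to prove $\bE\xi^2\le CD^{1+K}$.

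By Plancherel's theorem, $\int_\bR|f'(x+\mathrm iy)|^2dy=2\pi\int_0^\infty e^{-2xr}\varphi(r)^2dr$. Integration against $x^{-K}dx$ yields
\[
\bE\xi^2=\int_0^\infty\varphi(r)^2r^{K-1}dr=C\int_0^\infty\!\!\int_\bR|f'(x+\mathrm iy)|^2x^{-K}\,dy\,dx .
\]
Let $z=re^{\mathrm i\omega}$ with $|\omega|<\pi/2$. We have $|\Pi(z)|\le1$, and so $|\Pi'(z)|\le1/(r\cos\omega)$ by Cauchy's estimate. On the other hand,
\[
|\Pi'(z)|\le\sum_{i<j}\frac{2s_i}{r^2+s_i^2}=\frac1r\sum_{i<j}\frac1{\cosh(\log r-2Hx_i)}\le\frac{CD}r .
\]
Since $|1+z|^2\ge1+r^2$, it follows that $|f'(z)|\le C(1+r^2)^{-1}\min(D,1/\cos\omega)$. Therefore
\[
\bE\xi^2\le C\int_0^\infty\frac{r^{1-K}\,dr}{(1+r^2)^2}\int_{-\pi/2}^{\pi/2}\frac{\min(D,1/\cos\omega)^2}{(\cos\omega)^K}\,d\omega\le CD^{1+K}.\qedhere
\]
\end{proof}

\begin{lemma}\label{Lem_lower}
For large $L$, we have $\Phi(L)\ge\kappa^{-3}(L+\theta\log L)^3-CL^2$.
\end{lemma}

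\begin{proof}
Let $L':=L+\theta\log L$ and $n:=\lfloor (L')^2/(4I\delta)\rfloor$. For real $t\le n$, put
\[
\rho(t):=\sqrt{\delta(n+1-t)/I},\qquad y(t):=\frac{2I}\delta\big(\rho(1)-\rho(t)\big),
\]
and write $\rho_j=\rho(j)$, $y_j=y(j)$. Then $y'=1/\rho$, so $y$ is increasing and convex, and $y_1=0$. By the choice of $n$ and Stirling's formula,
\begin{equation}\label{eq_rho}
\rho_1\asymp L,\qquad 2I\rho_1\le L',\qquad\sum_{j=1}^n\log\rho_j=n\log L+\mathcal O(L^2).
\end{equation}

First, we estimate the interaction of the points $y_j$. Fix $j\in\{1,\dots,n\}$ and let $d(s):=y(j)-y(j-s)$ for $s>0$. The function $d$ is concave, so $G\circ d$ is convex. Also $d(s)\le s/\rho_j$ and $1/d'(s)=\rho_j+\delta d(s)/(2I)$. Hence
\begin{equation}\label{eq_energy}
\begin{split}
\sum_{1\le i<j}G(y_j-y_i)&\le\int_{1/2}^\infty G(d(s))\,ds
=\int_0^\infty G(x)\Big(\rho_j+\frac{\delta x}{2I}\Big)dx-\int_0^{1/2}G(d(s))\,ds\\
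&\le I\rho_j-\tfrac12\log\rho_j+C.
\end{split}
\end{equation}

Next, we move the points to the integers. Let $k_j:=\lceil2\rho_1e^{y_j}\rceil$ and $x_j:=\log k_j$ for $1\le j\le n$. Then
\[
0\le x_j-y_j-\log(2\rho_1)\le e^{-y_j}/(2\rho_1).
\]
For $1\le i<j$ we have $y_j-y_i\ge(j-i)/\rho_1$, and thus
\[
x_j-x_i\ge(1-\eta_{ij})(y_j-y_i),\qquad\text{where}\quad\eta_{ij}:=\frac{e^{-y_i}}{2(j-i)}\le\frac12 .
\]
In particular, the $k_j$ are strictly increasing, and Lemma \ref{Lem_cond} applies with $D=2\rho_1+1$. From $x|G'(x)|\le1$ we get $G(x_j-x_i)\le G(y_j-y_i)+2\eta_{ij}$. Moreover,
\[
\sum_{1\le i<j\le n}2\eta_{ij}\le(1+\log n)\sum_{i\ge1}e^{-(i-1)/\rho_1}=\mathcal O(L\log L).
\]
Together with \eqref{eq_rho} and \eqref{eq_energy}, this gives
\begin{equation}\label{eq_energy2}
\sum_{1\le i<j\le n}G(x_j-x_i)\le I\sum_{j=1}^n\rho_j-\frac n2\log L+CL^2 .
\end{equation}
Let $k_0:=0$ and $\Delta_j:=k_j-k_{j-1}$. Then $\Delta_1\le CL$. For $j\ge2$, the bound $y_j-y_{j-1}\le1/\rho_j$ gives $\Delta_j\le1+2\rho_1e^{y_j}/\rho_j\le3\rho_1e^{y_j}/\rho_j$. By \eqref{eq_rho},
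\begin{equation}\label{eq_gaps}
\sum_{j=1}^n\log\Delta_j\le\sum_{j=1}^ny_j+CL^2 .
\end{equation}

Finally, consider the Gaussian vector with coordinates $\Delta_j^{1/p-1}(Z(k_j)-Z(k_{j-1}))$, $1\le j\le n$. By H\"older's inequality, its $\ell^p$-norm is at most $Q^{1/p}$. Its covariance determinant equals
\[
\prod_{j=1}^n\Delta_j^{2/p-2}\Var\big(Z(k_j)\,\big|\,Z(k_1),\dots,Z(k_{j-1})\big),
\]
and its density is bounded by the inverse square root of this number. The unit ball of the $\ell^p$-norm in $\bR^n$ has volume $(2\Gamma(1+1/p))^n/\Gamma(1+n/p)\le(CL^{-2/p})^n$. Lemma \ref{Lem_cond} now yields
\[
\Phi(L)\ge\sum_{j=1}^n\Big[L+\Big(\frac2p-\frac{1+K}2\Big)\log L-\Big(1-\frac1p\Big)\log\Delta_j+\beta x_j-\sum_{i<j}G(x_j-x_i)\Big]-CL^2 .
\]
Insert \eqref{eq_energy2}, \eqref{eq_gaps} and $x_j=y_j+\log L+\mathcal O(1)$. Since $\delta y_j\le L'-2I\rho_j$, we obtain
\[
\Phi(L)+CL^2\ge\sum_{j=1}^n(L'-\delta y_j-I\rho_j)\ge I\sum_{j=1}^n\rho_j\ge\frac23\sqrt{I\delta}\,n^{3/2}=\frac{(L')^3}{12I\delta}+\mathcal O(L).\qedhere
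\]
\end{proof}

For the opposite bound on $\Phi$, we estimate a determinant on the whole line and pass to a half-line by reflecting the noise. The determinant is bounded by the Berezin--Lieb coherent state argument, which Laptev, Schimmer and Takhtajan \cite{LST} used for other operators with exponential symbols. Let $w(x):=e^{-\delta|x|}$.

\begin{lemma}\label{Lem_upper}
For large $t$,
\[
-\log\bP\Big(\|wW\|_{L^p[1,\infty)}\le Ct^{1/p+1/2}e^{-t}\Big)\le\kappa^{-3}J^3+Ct^2,\qquad\text{where}\quad J:=t+\frac{1-K}2\log t .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an even kernel.} Let $a:=\pi/(4H)$, so that $\kappa^3=6\pi a\delta$. The function
\[
m(\lambda):=(1+|\lambda|)^{(1-K)/2}e^{-a|\lambda|}
\]
satisfies
\begin{equation}\label{eq_mod}
m(\lambda+\lambda')\le m(\lambda)(1+|\lambda'|)e^{a|\lambda'|},\qquad\lambda,\lambda'\in\bR.
\end{equation}
Write $\widehat f(\lambda)=\int e^{-\mathrm i\lambda x}f(x)\,dx$. For fixed $b,\nu>0$, the beta integral and Stirling's formula show that the Fourier transform of $\cosh(bx)^{-\nu}$ is
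\begin{equation}\label{eq_FT}
\frac{2^{\nu-1}}{b\,\Gamma(\nu)}\Big|\Gamma\Big(\frac\nu2+\frac{\mathrm i\lambda}{2b}\Big)\Big|^2\asymp(1+|\lambda|)^{\nu-1}e^{-\pi|\lambda|/(2b)},
\end{equation}
with constants depending on $b$ and $\nu$. By \eqref{eq_covW}, the spectral density of $W$ is thus comparable to $m^2$. Define
\[
h:=h_1h_2,\qquad h_1(x):=\cosh(2Hx)^{-(3-K)/2},\qquad h_2(x):=\cosh(Hx)^{-1/H}.
\]
By \eqref{eq_FT}, $\widehat{h_1}\asymp m$ and $\widehat{h_2}>0$. The function $h_2$ is analytic for $|\im x|<2a$ and is $\mathcal O(e^{-|\re x|})$ for $|\im x|\le3a/2$. As $\delta<1$, a shift of the contour shows that the Fourier transforms of $h_2$ and $e^{\pm\delta x}h_2$ are $\mathcal O(e^{-3a|\lambda|/2})$. Convolving them with $\widehat{h_1}$ and using \eqref{eq_mod}, we find
\begin{equation}\label{eq_h}
\widehat h\asymp m,\qquad\big|\widehat{e^{\pm\delta x}h}\big|\le Cm .
\end{equation}
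Let $U(x):=\int_\bR h(x-y)\,dB_y$. By comparison of spectral densities, a constant multiple of $U$ has the law of $W$ plus an independent centered Gaussian process. By (G1), it suffices to prove the lemma with $U$ in place of $W$.

\emph{Step 2: a determinant.} Let $A$ be the Hilbert--Schmidt operator $Af:=w\cdot(h*f)$ on $L^2(\bR)$, and let $\psi_{x,\lambda}(y):=\pi^{-1/4}e^{\mathrm i\lambda y-(y-x)^2/2}$. We use $w(y)\le w(x)e^{\delta|y-x|}$, then Plancherel's theorem with \eqref{eq_h}, and then \eqref{eq_mod}. This gives
\begin{align*}
\|A\psi_{x,\lambda}\|_2&\le w(x)\sum_\pm\big\|(e^{\pm\delta y}h)*(e^{\pm\delta y}\psi_{0,\lambda})\big\|_2\\
&\le Cw(x)\Big(\int_\bR m(\lambda+s)^2e^{-s^2}ds\Big)^{1/2}\le Cw(x)m(\lambda).
\end{align*}
Since $1+|\lambda|\le te^{|\lambda|/t}$, we get $e^t\|A\psi_{x,\lambda}\|_2\le\exp\{J+C-\delta|x|-(a-1/t)|\lambda|\}$.

The $\psi_{x,\lambda}$ are unit vectors, and $\operatorname{tr}T=(2\pi)^{-1}\iint\langle T\psi_{x,\lambda},\psi_{x,\lambda}\rangle\,dx\,d\lambda$ for every positive trace class operator $T$. Take $T=\log(1+e^{2t}A^*A)$ and apply Jensen's inequality to the spectral measure of each $\psi_{x,\lambda}$. We obtain
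\begin{equation}\label{eq_det}
\begin{split}
\log\det(1+e^{2t}A^*A)&\le\frac1{2\pi}\iint\log\big(1+e^{2t}\|A\psi_{x,\lambda}\|_2^2\big)\,dx\,d\lambda\\
&\le\frac2{\pi\delta(a-1/t)}\int_0^\infty s\log\big(1+e^{2(J+C-s)}\big)\,ds=4\kappa^{-3}J^3+\mathcal O(t^2),
\end{split}
\end{equation}
because the last integral equals $(J+C)^3/3+\mathcal O(t)$.

Both $w$ and $h$ are even, so $A$ preserves the subspaces of even and of odd functions. One of them carries at most half of the logarithm in \eqref{eq_det}. Choose such a subspace, and put $\varsigma=1$ if it is the even one and $\varsigma=-1$ otherwise. If $s_i$ are the singular values of $A$ on it, then
\begin{equation}\label{eq_E}
\mathcal E:=\prod_i(1+e^{2t}s_i^2)^{-1/2}\ge\exp\{-\kappa^{-3}J^3-Ct^2\}.
\end{equation}
Define
\[
U_\varsigma(x):=\int_0^\infty\big(h(x-y)+\varsigma h(x+y)\big)\,dB_y,\qquad x\in\bR.
\]
Extension with parity $\varsigma$, divided by $\sqrt2$, maps $L^2(0,\infty)$ isometrically onto the chosen subspace. The singular value decomposition therefore gives $wU_\varsigma=\sqrt2\sum_is_i\xi_ie_i$. Here the $e_i$ are orthonormal in $L^2(\bR)$, and the $\xi_i$ are independent standard normal Wiener integrals.

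\emph{Step 3: a change of measure.} Let $\widetilde\bP$ be the probability measure with density $\mathcal E^{-1}\exp\{-\frac12e^{2t}\sum_is_i^2\xi_i^2\}$ with respect to $\bP$. Then $\bP\ge\mathcal E\,\widetilde\bP$. Under $\widetilde\bP$, the $\xi_i$ are independent centered normal variables with variances $(1+e^{2t}s_i^2)^{-1}$. The Wiener integrals orthogonal to all $\xi_i$ keep their law and stay independent of them. Consequently, every Wiener integral remains centered Gaussian, its variance does not increase, and
\begin{equation}\label{eq_post}
\widetilde\bE\langle wU_\varsigma,f\rangle^2\le2e^{-2t}\|f\|_2^2\qquad\text{for real }f\in L^2(\bR).
\end{equation}

We turn this into a pointwise bound. Let $\Omega:=4t/a$ and $\phi(y):=e^{-y^2/2}\sin(\Omega y)/(\pi y)$. Then $\widehat\phi$ is the convolution of the indicator of $[-\Omega,\Omega]$ with the standard normal density. So $0\le\widehat\phi\le1$, and $1-\widehat\phi\le2e^{-\Omega^2/8}$ on $[-\Omega/2,\Omega/2]$. By \eqref{eq_h},
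\[
\|h-\phi*h\|_2^2\le Ce^{-a\Omega/2}=Ce^{-2t}.
\]
Hence $U_\varsigma(x)-(\phi*U_\varsigma)(x)$ has variance at most $Ce^{-2t}$ under $\bP$, and so under $\widetilde\bP$. Next, $w(x)(\phi*U_\varsigma)(x)=\langle wU_\varsigma,f_x\rangle$ with $f_x(y):=\phi(x-y)w(x)/w(y)$, and
\[
\|f_x\|_2^2\le\int_\bR\phi(y)^2e^{2\delta|y|}dy\le C\int_\bR\frac{\sin^2(\Omega y)}{y^2}\,dy\le Ct .
\]
By \eqref{eq_post} and the trivial bound $\widetilde\bE\,U_\varsigma(x)^2\le4\|h\|_2^2$, we conclude that
\[
\widetilde\bE\big[w(x)^2U_\varsigma(x)^2\big]\le C\min\big(te^{-2t},e^{-2\delta|x|}\big).
\]
Take Gaussian $p$-th moments and integrate, splitting the integral at $|x|=t/\delta$. This gives $\widetilde\bE\|wU_\varsigma\|_{L^p(\bR)}^p\le Ct^{1+p/2}e^{-pt}$. By Markov's inequality under $\widetilde\bP$,
\begin{equation}\label{eq_Us}
\bP\big(\|wU_\varsigma\|_{L^p(\bR)}\le Ct^{1/p+1/2}e^{-t}\big)\ge\mathcal E/2 .
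\end{equation}

\emph{Step 4: removing the reflection.} For $x>0$, expand $h$ in powers of $e^{-2Hx}$:
\[
h(x)=\sum_{j\ge0}b_je^{-\nu_jx},\qquad\nu_j:=1+H(3-K)+2Hj.
\]
This series converges absolutely for every $x>0$, so $\sum_j|b_j|e^{-Hj}<\infty$. For $x\ge1$, it follows that
\[
U(x)-U_\varsigma(x)=\sum_{j\ge0}b_je^{-\nu_jx}\zeta_j,\qquad
\zeta_j:=\int_{-\infty}^0e^{\nu_jy}dB_y-\varsigma\int_0^\infty e^{-\nu_jy}dB_y ,
\]
where $\Var\zeta_j\le1$. If $|\zeta_j|\le e^{Hj-t}$ for all $j$, then $|U-U_\varsigma|\le Ce^{-t}$ on $[1,\infty)$. Furthermore,
\[
\prod_{j\ge0}\bP\big(|\zeta_j|\le e^{Hj-t}\big)\ge e^{-Ct^2}.
\]
Indeed, each of the $\mathcal O(t)$ factors with $Hj\le t+1$ is at least $ce^{-t}$, and the others are at least $1-e^{2t-2Hj}$. Combining these events with \eqref{eq_Us} by (G2), and using \eqref{eq_E}, proves the assertion for $U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop_small}]
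In view of Lemma \ref{Lem_lower}, we need only show that $\Phi(L)\le\kappa^{-3}(L+\theta\log L)^3+CL^2$. Let $M:=\lceil L\rceil$. By \eqref{eq_tail},
\[
Q^{1/p}\le\sum_{k=1}^M|Y_k|+\|wW\|_{L^p[\log M,\infty)} .
\]
By stationarity, the last term has the law of $(M/e)^{-\delta}\|wW\|_{L^p[1,\infty)}$. Thus (G2) gives
\[
\bP(Q^{1/p}\le e^{-L})\ge\bP\Big(\|wW\|_{L^p[1,\infty)}\le\tfrac12(M/e)^\delta e^{-L}\Big)\prod_{k=1}^M\bP\Big(|Y_k|\le\frac{e^{-L}}{2M}\Big).
\]
The variances of the $Y_k$ are bounded, so the product is at least $e^{-CL^2}$. Lemma \ref{Lem_upper} applies to the first factor with
\[
t=L+\Big(\frac1p+\frac12-\delta\Big)\log L+C_0
\]
and a sufficiently large constant $C_0$. For this choice, $J=L+\theta\log L+\mathcal O(1)$, and the required bound follows.
\end{proof}

The last lemma provides the divergence half of the Borel--Cantelli argument. Let
\[
u_i:=\lceil i(\log i)^3\rceil\log2,\qquad i\ge2,
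\]
so that each $e^{u_i}$ is a power of two.

\begin{lemma}\label{Lem_io}
If $E_i\subset\bR$ are intervals with $\sum_i\bP(R(0)\in E_i)=\infty$, then almost surely $\operatorname{dist}(R(u_i),E_i)\le2/i$ for infinitely many $i$.
\end{lemma}

\begin{proof}
Put $r_i:=(\log i)^2$ and
\[
W_i(x):=\int_{-u_i-r_i}^{-u_i+r_i}g(x-u_i-y)\,dB_y,\qquad R_i:=\|SW_i\|_{\ell^p}.
\]
For large $i$ the intervals of integration are disjoint, so the corresponding $R_i$ are independent. The variance of $W(x-u_i)-W_i(x)$ equals $\int_{|y|>r_i}g(x-y)^2dy$. It is at most $v$ for all $x$, and at most $Ce^{-Hr_i}$ for $|x|\le r_i/2$. By \eqref{eq_S}, $\bE|R(u_i)-R_i|^p\le Ce^{-cr_i}$, and hence
\[
\sum_i\bP\big(|R(u_i)-R_i|>1/i\big)<\infty .
\]
As $R$ is stationary, it follows that $\sum_i\bP(\operatorname{dist}(R_i,E_i)\le1/i)=\infty$. The two Borel--Cantelli lemmas now give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_main}]
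(a) Convergence in law follows from Lemma \ref{Lem_R}. Let $F(\varepsilon):=\bP(Q^{1/p}\le\varepsilon)$. By Proposition \ref{Prop_small} and $Q\ge|Y_1|^p$, we have $0<F<1$ on $(0,\infty)$ and $F(0+)=0$. Also $F(\varepsilon)\to1$ as $\varepsilon\ua\infty$, and $\log F$ is concave by (G3). Hence $F$ is continuous and strictly increasing, and $q$ is well defined.

For $u>1$, put $\varepsilon(u):=F^{-1}(1/u)=q(1/u)^{1/p}$. The number $L=-\log\varepsilon(u)$ solves $\Phi(L)=\log u$. By Proposition \ref{Prop_small}, $L+\theta\log L=\kappa(\log u)^{1/3}+\mathcal O(1)$ as $u\ua\infty$, so that
\begin{equation}\label{eq_eps}
-\log\varepsilon(u)=\kappa(\log u)^{1/3}-\frac\theta3\log\log u+\mathcal O(1).
\end{equation}
Taking $u=\log N$ proves \eqref{eq_quantile}.

Proposition \ref{Prop_small} also provides a constant $\Lambda>1$ such that $\log F(\Lambda\varepsilon)-\log F(\varepsilon)\ge(\log\varepsilon)^2$ for small $\varepsilon$. By concavity, for $0<s<1$,
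\[
\log F(\varepsilon)-\log F(s\varepsilon)\ge\frac{1-s}{\Lambda-1}(\log\varepsilon)^2 .
\]
In view of \eqref{eq_eps}, there is $c_s>0$ such that, for large $u$,
\begin{equation}\label{eq_steep}
F\big(s\varepsilon(u)\big)\le u^{-1}e^{-c_s(\log u)^{2/3}},\qquad F\big(\varepsilon(u)/s\big)\ge u^{-1}e^{c_s(\log u)^{2/3}} .
\end{equation}

Fix $s\in(0,1)$. Choose an equidistant grid in $[n,n+1]$ with $\lceil\varepsilon(n)^{-2}\rceil$ steps. By \eqref{eq_eps}, it has at most $\exp\{C(\log n)^{1/3}\}$ points. By \eqref{eq_steep}, the probability that $R\le s\varepsilon(n)$ at one of these points is summable in $n$. By \eqref{eq_lip}, the oscillation of $R$ between neighboring points is at most $\Xi\sqrt{\log n}\,\varepsilon(n)^2=o(\varepsilon(n))$. Since $\varepsilon(\cdot)$ is decreasing, we get $\liminf_{u\ua\infty}R(u)/\varepsilon(u)\ge s$ almost surely.

On the other hand, \eqref{eq_steep} gives $F(\varepsilon(u_i)/s)\ge1/i$ for large $i$. Apply Lemma \ref{Lem_io} with $E_i=[0,\varepsilon(u_i)/s]$, and note that $1/i=o(\varepsilon(u_i))$. This yields $\liminf_iR(u_i)/\varepsilon(u_i)\le1/s$. Letting $s\ua1$, we obtain
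\begin{equation}\label{eq_Rinf}
\liminf_{u\ua\infty}\frac{R(u)}{\varepsilon(u)}=\liminf_{i\ua\infty}\frac{R(u_i)}{\varepsilon(u_i)}=1\qquad\text{almost surely.}
\end{equation}

We turn to the upper envelope. By (G4), $\bP(R(0)>s\sigma\sqrt{2\log u})=u^{-s^2+o(1)}$ for each $s>0$. For $s>1$, use an equidistant grid with $\lceil\log n\rceil$ steps in $[n,n+1]$. The probability that $R>s\sigma\sqrt{2\log n}$ at a grid point is summable in $n$, and the oscillation between neighboring points tends to zero by \eqref{eq_lip}. For $s<1$, Lemma \ref{Lem_io} applies with $E_i=(s\sigma\sqrt{2\log u_i},\infty)$. Therefore
\begin{equation}\label{eq_Rsup}
\limsup_{u\ua\infty}\frac{R(u)}{\sqrt{2\log u}}=\limsup_{i\ua\infty}\frac{R(u_i)}{\sqrt{2\log u_i}}=\sigma\qquad\text{almost surely.}
\end{equation}
The error in \eqref{eq_trunc} is $o(\varepsilon(\log N))$, and every $e^{u_i}$ is a power of two. So \eqref{eq_Rinf} and \eqref{eq_Rsup} give \eqref{eq_env} along both sequences of partitions.

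(b) Now $p\beta=p-1$. Let $u=\log N$ and $f(t):=t^{\beta-1}W(\log t-u)$. By \eqref{eq_growth}, for $1\le t\le N$,
\[
\Big|\frac d{dt}|f(t)|^p\Big|\le\Xi\,(\log(3+u))^{p/2}\,t^{-2}.
\]
For $k\ge2$, the $k$-th term in \eqref{eq_VS} is the value of $|f|^p$ at some point of $[k-1,k]$. The first term is at most $\Xi(\log(3+u))^{p/2}$, again by \eqref{eq_growth}. Comparing the sum with $\int_1^N|f(t)|^pdt$, we get, almost surely,
\begin{equation}\label{eq_crit}
N^{p-1}V_N=\int_{-\log N}^0|W(x)|^p\,dx+\mathcal O\big((\log\log N)^{p/2}\big).
\end{equation}
Put $\chi_j:=\int_{-(j+1)\log2}^{-j\log2}(|W(x)|^p-\mu)\,dx$ for $j\in\mathbb Z$. For $2^n\le N<2^{n+1}$, it follows from \eqref{eq_growth} and \eqref{eq_crit} that
\begin{equation}\label{eq_crit2}
N^{p-1}V_N-\mu\log N=\sum_{j=0}^{n-1}\chi_j+\mathcal O\big((\log n)^{p/2}\big).
\end{equation}

The Hermite expansion of $|\cdot|^p$ contains only even orders. Hence $\Cov(|W(0)|^p,|W(x)|^p)$ lies between $0$ and $C\cosh(Hx)^{2K-4}$. It is continuous in $x$ and positive at $x=0$. Thus $0<\tau<\infty$, and $n^{-1}\Var(\sum_{j=0}^{n-1}\chi_j)\to\tau^2\log2$.

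We use the following theorem of Gordin and Heyde \cite[Section 5.4]{HH}. Let $(\chi_j)$ be a centered, square integrable sequence and $(\mathcal F_j)$ an increasing sequence of $\sigma$-fields, both generated by the same ergodic invertible shift. Suppose that
\[
\sum_{n\ge1}\Big(\|\bE[\chi_0\mid\mathcal F_{-n}]\|_2+\|\chi_0-\bE[\chi_0\mid\mathcal F_n]\|_2\Big)<\infty
\]
and that $n^{-1}\Var(\sum_{j=0}^{n-1}\chi_j)\to s^2>0$. Then $n^{-1/2}\sum_{j=0}^{n-1}\chi_j\to\mathcal N(0,s^2)$ in law, and almost surely $\limsup_n\pm(2n\log\log n)^{-1/2}\sum_{j=0}^{n-1}\chi_j=s$.

In our case, the shift of the increments of $B$ by $\log2$ is ergodic. Let $\mathcal F_j$ be generated by the increments of $B$ on $[-j\log2,\infty)$. In the definition of $\chi_0$, restrict the Wiener integral \eqref{eq_MA} to $|y|\le n\log2$, and recenter. The resulting variable is $\mathcal F_n$-measurable and independent of $\mathcal F_{-n}$. It is within $Ce^{-cn}$ of $\chi_0$ in $L^2$, by the exponential decay of $g$ and the inequality $\big||x|^p-|y|^p\big|\le p(|x|+|y|)^{p-1}|x-y|$. So the series above converges. By \eqref{eq_crit2}, this proves the central limit theorem and the law of the iterated logarithm in (b). The latter implies the strong law.

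(c) Since $\delta<0$, we have $\bE\int_0^1|Z'(t)|^pdt=\mu\int_0^1t^{-1-p\delta}dt<\infty$. Let $P_N$ replace a function on $[0,1]$ by its averages over the intervals $((k-1)/N,k/N]$. Then $N^{p-1}V_N=\|P_NZ'\|_{L^p[0,1]}^p$. The operators $P_N$ are contractions of $L^p[0,1]$, and $P_Nf\to f$ for continuous $f$. Hence $P_Nf\to f$ for all $f\in L^p[0,1]$, which gives the convergence. The limit is at least $|Z(1)|^p$ and so is almost surely positive.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGKLS} F. Aurzada, F. Gao, T. K\"uhn, W. V. Li, and Q.-M. Shao. Small deviations for a family of smooth Gaussian processes. \emph{Journal of Theoretical Probability}, 26:153--168, 2013.

\bibitem{Baxter} G. Baxter. A strong limit theorem for Gaussian processes. \emph{Proceedings of the American Mathematical Society}, 7(3):522--527, 1956.

\bibitem{Bogachev} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

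\bibitem{GLW} F. Gao, W. V. Li, and J. A. Wellner. How many Laplace transforms of probability measures are there? \emph{Proceedings of the American Mathematical Society}, 138:4331--4344, 2010.

\bibitem{Gladyshev} E. G. Gladyshev. A new limit theorem for stochastic processes with Gaussian increments. \emph{Theory of Probability and Its Applications}, 6(1):52--61, 1961.

\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{Han} X. Han. A Gladyshev theorem for trifractional Brownian motion and $n$-th order fractional Brownian motion. \emph{Electronic Communications in Probability}, 26:1--12, 2021. Statements are quoted from arXiv:2105.02385, version of May 2021.

\bibitem{KN} A. I. Karol' and A. I. Nazarov. Small ball probabilities for smooth Gaussian fields and tensor products of compact operators. \emph{Mathematische Nachrichten}, 287:595--609, 2014.

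\bibitem{LST} A. Laptev, L. Schimmer, and L. A. Takhtajan. Weyl type asymptotics and bounds for the eigenvalues of functional-difference operators for mirror curves. \emph{Geometric and Functional Analysis}, 26:288--305, 2016.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LN} P. Lei and D. Nualart. A decomposition of the bifractional Brownian motion and some applications. \emph{Statistics \& Probability Letters}, 79(5):619--624, 2009.

\bibitem{LS} B. Letwin and M. Sawhney. On the maxima of Littlewood polynomials on $[-1,1]$. arXiv:2604.19294, 2026.

\bibitem{Ma} C. Ma. The Schoenberg--L\'evy kernel and relationships among fractional Brownian motion, bifractional Brownian motion, and others. \emph{Theory of Probability and Its Applications}, 57(4):619--632, 2013.

\bibitem{Norvaisa} R. Norvai\v{s}a. A complement to Gladyshev's theorem. \emph{Lithuanian Mathematical Journal}, 51(1):26--35, 2011.

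\bibitem{Perrin} E. Perrin, R. Harba, C. Berzin-Joseph, I. Iribarren, and A. Bonami. $n$th-order fractional Brownian motion and fractional Gaussian noises. \emph{IEEE Transactions on Signal Processing}, 49(5):1049--1059, 2001.

\bibitem{Royen} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East Journal of Theoretical Statistics}, 48:139--145, 2014.

\bibitem{TNW} L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. \emph{Numerische Mathematik}, 147:227--254, 2021.

\bibitem{Viitasaari} L. Viitasaari. Necessary and sufficient conditions for limit theorems for quadratic variations of Gaussian sequences. \emph{Probability Surveys}, 16:62--98, 2019.

\end{thebibliography}

\end{document}
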